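# Platoon Growth under Constraint-Driven Control: Exact Exponents for a Closed Highway with Random Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constraint-driven control produces platoons from a local rule: each vehicle applies the acceleration of least magnitude that keeps it safe and keeps its drag from rising. In this article, we determine how large these platoons become. We consider a long single-lane fleet with a cruising leader, sufficiently strong brakes, and no entries, exits, or deadlines. The initial speeds and gaps are independent and strictly safe, and their distribution has a power-law lower edge with exponent $\alpha$. Drag is quadratic in speed and concave in the gap $d$, and the benefit of the wake decays as $d^{-\beta}$. If the minimum speed does not exceed an explicit threshold, we prove that the mean platoon size at time $t$ is $t^{\gamma+o(1)}$, where $\gamma=\max\{\alpha/(1+\alpha),1/(1+\beta)\}$. If it exceeds the threshold by $h>0$, growth stops at a size that is $h^{-\max\{\alpha,1/\beta\}+o(1)}$ as $h\to0$. For uniform speeds, equal gaps, and $\beta=2/3$, the growth exponent is $3/5$, whereas classical ballistic clustering gives $1/2$.

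## I. Introduction

Constraint-driven control lets the behavior of a multi-agent system emerge from local constraints, and it is intended for systems that operate over long durations [1]. Highway platooning is a natural application, because the energy saved by drafting accumulates with distance [2]. Beaver and Malikopoulos [3] proposed such a law for connected and automated vehicles (CAVs), in which no vehicle may increase its own aerodynamic drag. They showed that a vehicle that starts faster than its predecessor forms a platoon with it, provided that exits and deadlines do not intervene.

In this article, we ask how large the platoons produced by this law become, and how quickly. Related work in control gives conditions for forming a prescribed platoon [4], guarantees safety during transients [5], [6], or evaluates protocols for spontaneous formation [7]. The closest answer to our question is due to Ben-Naim, Krapivsky, and Redner [8]. In their ballistic model, point cars cruise until they reach a slower car and then adopt its speed. If the initial speed density behaves like $x^{\alpha-1}$ at distance $x$ above its lower edge, clusters grow as $t^{\alpha/(1+\alpha)}$. The same law has been used to describe disordered exclusion processes [9].

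The drag constraint adds a second mechanism. A vehicle that falls behind loses the wake and must slow down, so it falls further behind. A similar instability causes bunching in the bus route model [10]. When speed differences scale as $d^{-\beta}$, dimensional analysis suggests growth as $t^{1/(1+\beta)}$. Helmers, Niethammer, and Velázquez [11] observed this rate numerically in a mass-transfer model and proved an upper coarsening estimate. Such estimates, like those of Kohn and Otto [12], are one-sided, since special initial states need not coarsen.

For the law of [3], we prove upper and lower bounds with matching exponents. We retain its braking limit, stopping-distance constraint, and minimum speed, and we work on a closed road with independent random initial states (Assumptions 1–4). The faster of the two mechanisms sets the growth exponent. The drag constraint can also stop growth, and we find the exact threshold at which it does so and the exponent of the final size. To our knowledge, these questions have not been studied before.

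Section II states the model and assumptions. Section III analyzes the closed loop and proves the main results. Section IV evaluates the exponents for a highway example, and Section V concludes.

## II. Problem Formulation

We consider CAVs $i=0,1,2,\dots$ on a single lane, with vehicle $i$ directly behind vehicle $i-1$. Vehicles react only to those ahead, so the first $N$ of them form a finite fleet. The dynamics and bounds are
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad 0<v_{\min}\le v_i\le v_{\max},\qquad -b\le a_i\le a_{\max},\tag{1}$$
where $b,a_{\max}>0$. We write $d_i=p_{i-1}-p_i$, $w_i=v_i-v_{\min}$, and $[x]^+=\max\{x,0\}$. With minimum gap $\delta>0$, the safety constraint [3, Eq. (9)] is
$$g_i:=\delta-d_i+\frac{[w_i^2-w_{i-1}^2]^+}{2b}\le0.\tag{2}$$
The drag on follower $i$ is proportional to $v_i^2\chi(d_i)$. The requirement that it not increase [3, Eq. (26)] is
$$a_i\le\frac{v_i\,\chi'(d_i)}{2\chi(d_i)}\,(v_i-v_{i-1}).\tag{3}$$

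**Problem 1** (control law of [3] without deadlines). At almost every time, follower $i$ minimizes $\frac12a_i^2$ subject to $-b\le a_i\le a_{\max}$, (3), and
$$v_i=v_{\min}\Rightarrow a_i\ge0,\qquad v_i=v_{\max}\Rightarrow a_i\le0,\qquad g_i=0\Rightarrow\dot g_i\le0.$$

Problem 1 is infeasible when $v_i=v_{\min}<v_{i-1}$. As in [3], the vehicle then leads its own platoon. It may neither accelerate nor go slower, so it holds $v_{\min}$.

Below, $\asymp$ denotes equality up to positive constant factors.

**Assumption 1.** The function $\chi:[\delta,\infty)\to(0,1)$ is concave, continuously differentiable, and tends to $1$. It satisfies $\chi'(d)\asymp d^{-1-\beta}$ for some $\beta>0$. We also allow $\beta=\infty$, which means $\chi'(d)\asymp e^{-d/d_w}$ for some $d_w>0$.

We set $\phi=\chi^{-1/2}$, $k=-\phi'$, and $\omega=\beta/(1+\beta)$, with $\omega=1$ if $\beta=\infty$. By concavity of $\chi$, the function $k$ is nonincreasing and $\phi$ is log-convex. Moreover,
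$$\phi(d)-1\asymp k(d)^{\omega},\qquad\text{and}\qquad\phi(d)-1\asymp d^{-\beta}\ \text{ if }\beta<\infty.\tag{4}$$

**Assumption 2.** The initial states are $v_i(0)=v_-+X_i$ and $d_i(0)=d_-+Y_i$, where all $X_i$ and $Y_i$ are independent. The $X_i$ have a common density $\asymp x^{\alpha_v-1}$ supported on $(0,v_+-v_-]$, where $\alpha_v>0$ and $v_{\min}\le v_-<v_+\le v_{\max}$. Either $Y_i\equiv0$, in which case $\alpha_d=0$, or the $Y_i$ have a common density $\asymp y^{\alpha_d-1}$ supported on a bounded interval $(0,\bar y]$, with $\alpha_d>0$. We set $\alpha=\alpha_v+\alpha_d$.

Uniform speeds give $\alpha=1$ with equal gaps and $\alpha=2$ with uniform gaps.

**Assumption 3.** The braking limit satisfies
$$2b(d_--\delta)>(v_+-v_{\min})^2-(v_--v_{\min})^2,\qquad b\ge\frac{v_+\chi'(d_-)}{2\chi(d_-)}(v_+-v_{\min}).$$

The first inequality makes every initial state strictly safe. The second ensures that (3) never demands more braking than is available.

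**Assumption 4.** No vehicle enters or exits, there are no deadlines, and vehicle $0$ holds its initial speed.

Assumption 4 isolates the formation mechanism from the open-road features of [3]. Assumptions 1–4 are in force throughout.

**Definition 1.** The *free-air speed* of follower $i$ is $f_i=v_i(0)/\phi(d_i(0))$. This is the speed at which it would experience its initial drag without a wake. We write
$$f_*=v_-\sqrt{\chi(d_-)},\qquad\eta_i=f_i-f_*,\qquad h=[v_{\min}-f_*]^+,\qquad v_\infty=f_*+h,$$
and
$$\gamma=\max\Big\{\frac{\alpha}{1+\alpha},\frac1{1+\beta}\Big\},\qquad\zeta_*=1-\gamma=\min\Big\{\frac1{1+\alpha},\omega\Big\}.\tag{5}$$

Both partial derivatives of $v\sqrt{\chi(d)}$ are positive and continuous, so $\eta_i\asymp X_i+Y_i$.

Units are fixed. The constants $c,C>0$ may change from line to line, but they never depend on time, vehicle indices, or $v_{\min}$. An *interval* is a set of consecutive vehicles.

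## III. Platoon Growth under Gradient Flow

We first describe the closed loop and show that a vehicle that keeps falling behind must open a large gap. The main difficulty is to exclude long stretches of road on which no vehicle is falling behind. We do so by showing that distant parts of the fleet are almost independent. The distance required depends on a bound for the speeds, and the argument returns a better bound, which we then iterate.

### A. The closed loop

Let $m_i(t)=\max_{s\le t}d_i(s)$, and define
$$W_i(t)=\max\{v_{\min},\,f_i\phi(m_i(t))\}\quad(i\ge1),\qquad W_0=v_0.$$

**Lemma 1.** Every $v_i$ is nonincreasing and lies in $[v_\infty,v_+]$. For each follower there are times $0\le\sigma_i\le\tau_i\le\infty$ that separate three phases.

1. *Receding*, on $[0,\sigma_i)$: $v_i=W_i<v_{i-1}$ and $g_i<0$.
2. *Coasting*, on $[\sigma_i,\tau_i)$: $v_i=W_i\ge v_{i-1}$, $v_i$ is constant, and $g_i<0$.
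3. *Locked*, on $[\tau_i,\infty)$: $W_i\ge v_i\ge v_{i-1}$, $g_i=0$, and $0\le d_i-\delta\le Ce^{-b(t-\tau_i)/v_+}$.

*Proof.* We use induction on $i$, so $-b\le a_{i-1}\le0$. Assumption 3 gives $g_i(0)<0$.

While $v_i<v_{i-1}$, the gap increases and $g_i=\delta-d_i<0$. By Assumption 3, the bound in (3) lies in $[-b,0)$, so it is the optimal control. Thus $v_i^2\chi(d_i)$ is constant until $v_i$ reaches $v_{\min}$, where it stays. This gives $v_i=W_i$.

Let $\sigma_i$ be the first time with $v_i\ge v_{i-1}$. The inequality persists by Grönwall's lemma, because $\frac{d}{dt}(v_{i-1}-v_i)\le C(v_{i-1}-v_i)$ whenever $v_{i-1}>v_i$. Hence $m_i$ and $W_i$ are constant after $\sigma_i$. The optimal control is $0$ until the first time $\tau_i$ with $g_i=0$.

When $g_i=0$ and $v_i>v_{i-1}$, the condition $\dot g_i\le0$ reads
$$a_i\le\frac{w_{i-1}a_{i-1}-b(w_i-w_{i-1})}{w_i}.$$
The right side lies in $[-b,0)$, so it is optimal and $g_i$ remains zero. Then $d_i-\delta=(w_i^2-w_{i-1}^2)/(2b)$, and
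$$\dot d_i=-\frac{2b\,(d_i-\delta)}{w_i+w_{i-1}}\le-\frac{b}{v_+}(d_i-\delta).$$
The gap can reach $\delta$ in finite time only if both speeds reach $v_{\min}$, and it is constant afterwards. Finally, $v_i\ge v_\infty$ follows from $v_i=W_i$ in the first phase and from $v_i\ge v_{i-1}$ in the others. ∎

**Definition 2.** A *head* at time $t$ is vehicle $0$ or a follower that is not locked. A *platoon* consists of a head and the consecutive locked vehicles behind it. We write $H_i(t)$ for the head of the platoon containing $i$. A vehicle is *floored* if its speed is $v_{\min}$.

Locked vehicles converge exponentially to the platoon configuration of [3], which has gap $\delta$ and equal speeds. The set of heads shrinks with time. A floored head remains a head forever, because its gap can no longer decrease.

We record three further consequences of Lemma 1. First,
$$\dot m_i=[v_{i-1}-W_i]^+,\qquad i\text{ is receding}\iff W_i<v_{i-1}.\tag{6}$$

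Second, put $y_i=p_i+i\delta$, which is nonincreasing in $i$. By (2), $w_i^2\le w_{i-1}^2+2b(y_{i-1}-y_i)$, with equality if $i$ is locked. Summing gives, for $j\le i$,
$$v_i\le\Psi(W_j,\,y_j-y_i),\qquad\text{with equality if }j=H_i(t),\tag{7}$$
where $\Psi(W,x)=v_{\min}+\sqrt{(W-v_{\min})^2+2bx}$. This function is increasing in $x$ and $1$-Lipschitz in $W$. The equality case also gives $y_{H_i}-y_i\le v_+^2/(2b)$.

Third, define the excess speed $z_i=v_i-v_\infty\ge0$ and the excess distance $x_i(t)=\int_0^tz_i$. For $j\le i$,
$$y_j(t)-y_i(t)=y_j(0)-y_i(0)+x_j(t)-x_i(t),\qquad y_j(0)-y_i(0)\asymp i-j.\tag{8}$$

### B. The randomness of one vehicle

The next lemma shows that receding vehicles have large gaps, that near ties are rare, and that some receding vehicles have a low free-air speed.

**Lemma 2.** The following hold for all $t\ge0$ and $i\ge1$.

(a) For $\kappa>0$, the probability that $i$ is receding and not floored at time $t$, with $k(d_i(t))\ge\kappa$, is at most $Ce^{-c\kappa t}$.

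(b) For $j<i$ and $\theta>0$, $\ \mathbb P\big(W_i(t)>v_{\min},\ |W_i(t)-W_j(t)|\le\theta\big)\le C\theta^{c}$.

(c) Let $J$ be a finite interval of followers and let $\rho\in(0,1]$. The probability that at least $M$ vehicles of $J$ are receding at time $t$, and none of these satisfies $\eta_j\le C\rho\,(z_{j-1}(t)+h)$, is at most $\exp(-c\rho^\alpha M)$.

*Proof.* Condition on the initial states of vehicles $0,\dots,i-1$. This fixes the function $v_{i-1}$ and does not change the law of $(X,Y)=(X_i,Y_i)$. By (6), $\xi=m_i-d_i(0)$ solves
$$\dot\xi=[v_{i-1}-G(X,Y,\xi)]^+,\qquad\xi(0)=0,$$
where
$$G(X,Y,\xi)=\max\Big\{v_{\min},\ (v_-+X)\frac{\phi(d_-+Y+\xi)}{\phi(d_-+Y)}\Big\}.$$
The function $G$ is Lipschitz and nonincreasing in $\xi$. It is nondecreasing in $X$ and, by log-convexity of $\phi$, in $Y$. By scalar comparison, lowering $X$ or $Y$ can only raise $\xi(t)$ and lower $W_i(t)=G(X,Y,\xi(t))$.

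For (a) and (b), also fix $Y$. Take two values of $X$ with free-air speeds $f<\bar f$, running maxima $m\ge\bar m$, and $W(t),\bar W(t)>v_{\min}$. On $[0,t]$,
$$\bar W-W=(\bar f-f)\phi(\bar m)+f\big(\phi(\bar m)-\phi(m)\big)\ge(\bar f-f)+f_*k(m)(m-\bar m).\tag{9}$$
A set of values of $f$ with diameter $\theta$ has conditional probability at most $C\theta^{\min\{1,\alpha_v\}}$. Since $W_j(t)$ is fixed by the conditioning, (9) proves (b).

Suppose that both values realize the event in (a), and let $D=(\bar f-f)+f_*\kappa(m-\bar m)$. By (6) and (9), on $[0,t]$ we have $\frac{d}{ds}(m-\bar m)=\bar W-W\ge D$. Hence $\dot D\ge f_*\kappa D$, and
$$(\bar f-f)\,e^{f_*\kappa t}\le D(t)\le v_+.$$
This bounds the diameter of the set of such values and proves (a).

For (c), let $\mathcal A_i$ be the set of $(X,Y)$ for which $i$ is receding at time $t$. By (6) and the monotonicity above, $\rho\mathcal A_i\subset\mathcal A_i$. By Assumption 2 and a change of variables, the conditional probability of $\rho\mathcal A_i$ is at least $\pi:=c\rho^\alpha\le\frac12$ times that of $\mathcal A_i$. On $\mathcal A_i$ we have $f_i<v_{i-1}(t)$, that is, $\eta_i<z_{i-1}(t)+h$. Since $\eta_i\asymp X+Y$, the inequality in (c) holds on $\rho\mathcal A_i$.

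Let $Z_i$ equal $0$ on $\rho\mathcal A_i$, $(1-\pi)^{-1}$ on $\mathcal A_i\setminus\rho\mathcal A_i$, and $1$ elsewhere. Its conditional mean is at most $1$, so $\mathbb E\prod_{i\in J}Z_i\le1$. On the event in (c), the product is at least $(1-\pi)^{-M}$. Markov's inequality completes the proof. ∎

**Definition 3.** A family of events holds *with overwhelming probability* (w.o.p.) if, for every $A>0$, each event fails with probability at most $C_At^{-A}$ for $t\ge1$, uniformly in the vehicle indices and in $v_{\min}$. For $\zeta\in[0,1)$, property $\mathcal P(\zeta)$ states that, for every $\varepsilon>0$,
$$z_i(t)\le t^{-\zeta+\varepsilon}\quad\text{w.o.p. for each }i\ge t^{1-\zeta+\varepsilon}.$$

In such statements we may assume that $t$ is large, and we may intersect polynomially many events. We do both without further comment. Property $\mathcal P(0)$ holds because speeds are bounded.

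Let $L=t^\varepsilon$. Then w.o.p.
$$k(d_i(s))\le\frac{L}{1+s}\quad\text{at all }s\le t\text{ at which }i\text{ is receding and not floored.}\tag{10}$$
Indeed, apply Lemma 2(a) at each integer time $n\in[1,t]$ with $\kappa=L/(2+n)$, and use $k(d_i(s))\le k(d_i(\lfloor s\rfloor))$. For $s<1$, use $k(d_i(s))\le k(d_-)$.

### C. Finding slow vehicles

**Lemma 3.** Suppose $\mathcal P(\zeta)$, and let $\varepsilon>0$. The following hold w.o.p.

(a) $x_i(t)\le t^{1-\zeta+\varepsilon}$, for each $i\ge t^{1-\zeta+\varepsilon}$.

(b) Any given interval of at least $t^{1-\zeta+\varepsilon}$ vehicles contains a head at time $t$.

*Proof.* Apply $\mathcal P(\zeta)$ with $\varepsilon/2$ at the integer times in $[t^{1-\zeta},t]$, and use $z_i\le v_+$ at earlier times. Since $z_i$ is nonincreasing, $x_i(t)\le Ct^{1-\zeta+\varepsilon/2}$. This proves (a).

By (7) and (8), $i-H_i(t)\le C(1+x_i(t))$. Applying (a) with $\varepsilon/2$ to the last vehicle of the interval proves (b). ∎

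The fleet *restarted at $q$* consists of the vehicles $i\ge q$, with the same initial states and with $q$ as a cruising leader. We mark its variables with a tilde. Up to translation and relabeling, it has the same law as the original fleet.

We next show that the two fleets nearly agree far behind $q$. The iteration follows the pattern of Lieb–Robinson estimates [13]. Here (10) supplies a coupling strength that decays with time.

**Lemma 4.** Suppose $\mathcal P(\zeta)$, and let $\varepsilon>0$ and $i-q\ge t^{1-\zeta+\varepsilon}$. Then $|W_i(t)-\tilde W_i(t)|\le\exp(-t^{\varepsilon/2})$ w.o.p.

*Proof.* Set
$$L=t^{\varepsilon/4},\qquad Q=8v_+L\ge2,\qquad S=\lceil t^{1-\zeta+\varepsilon/4}\rceil,\qquad n_*=\lfloor t^{3\varepsilon/4}/4\rfloor.$$
For $0\le n\le n_*$, let $J_n$ be the interval $(i-(n_*+1-n)S,\ i]$. These intervals lie behind $q$. By Lemma 3 and (10), w.o.p. in both fleets every $S$ consecutive vehicles of $J_0$ contain a head at time $t$, and (10) holds for every vehicle of $J_0$. On this event we prove by induction that
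$$|d_j(s)-\tilde d_j(s)|\le\theta_n(1+s)^Q\quad(j\in J_n,\ s\le t),\qquad\theta_n=2v_+2^{-n}.\tag{11}$$
The case $n=0$ follows from the bound on speeds. Assume (11) for some $n$.

*Step 1: from gaps to $W$.* Fix $j\in J_n$ and $s\le t$. By symmetry, suppose that $m:=m_j(s)\ge\tilde m:=\tilde m_j(s)$. Then
$$|W_j(s)-\tilde W_j(s)|=\int_0^{m-\tilde m}f_j\,k(\tilde m+\xi)\,\mathbf 1\{f_j\phi(\tilde m+\xi)>v_{\min}\}\,d\xi.$$
For each $\xi\in(0,m-\tilde m)$, there is a time $s'<s$ at which $j$ is receding in the original fleet and $d_j(s')=\tilde m+\xi$. Since $\tilde d_j(s')\le\tilde m$, (11) gives
$$\xi\le\theta_n(1+s')^Q\le\theta_n(1+s)^Q.$$
If the indicator is nonzero, $j$ is not floored at time $s'$. Then (10) gives $k(\tilde m+\xi)\le L/(1+s')\le L(\theta_n/\xi)^{1/Q}$. Therefore
$$|W_j(s)-\tilde W_j(s)|\le v_+L\int_0^{\theta_n(1+s)^Q}\Big(\frac{\theta_n}{\xi}\Big)^{1/Q}d\xi\le2v_+L\,\theta_n(1+s)^{Q-1}.\tag{12}$$

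*Step 2: from $W$ to positions.* Fix $j$ with $(j-S,j]\subset J_n$, and let $B=[H_j(t),j]\subset J_n$. The first vehicle of $B$ is a head throughout $[0,t]$. Hence $H_r(s)\in B$ for all $r\in B$ and $s\le t$.

Let $\Delta(s)=\max_{r\in B}(\tilde y_r(s)-y_r(s))$. This function is Lipschitz and $\Delta(0)=0$. At almost every $s$, we have $\dot\Delta=\tilde v_r-v_r$ for a maximizing index $r$. Put $r'=H_r(s)$. Maximality gives $\tilde y_{r'}-\tilde y_r\le y_{r'}-y_r$. The inequality in (7) for the restarted fleet and the equality for the original fleet now yield
$$\tilde v_r\le\Psi(\tilde W_{r'},\,y_{r'}-y_r)\le v_r+|\tilde W_{r'}-W_{r'}|.$$
We integrate using (12), and then repeat the argument with the fleets exchanged. This gives
$$|y_j(s)-\tilde y_j(s)|\le\frac{2v_+L}{Q}\,\theta_n(1+s)^Q=\frac{\theta_n}{4}(1+s)^Q.$$
If $j\in J_{n+1}$, this bound applies to both $j$ and $j-1$, which proves (11) for $n+1$.

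Finally, (12) with $n=n_*$ gives $|W_i(t)-\tilde W_i(t)|\le CL\,2^{-n_*}(1+t)^Q$. The claim follows because $n_*\asymp t^{3\varepsilon/4}$ and $Q\log(1+t)\le Ct^{\varepsilon/4}\log t$. ∎

**Lemma 5.** Suppose $\mathcal P(\zeta)$, and let $\varepsilon>0$. Then w.o.p. any given interval of at least $t^{1-\zeta+\varepsilon}$ followers contains a vehicle that is receding or floored at time $t$.

*Proof.* Set $R=\lceil t^{1-\zeta+\varepsilon/3}\rceil$, $M=\lceil t^{\varepsilon/3}\rceil$, and $\theta=\exp(-t^{\varepsilon/6})$. Choose $M$ disjoint consecutive blocks of $2R$ vehicles in the interval. Let $I_n$ be the rear half of block $n$, and put $U_n=\min_{j\in I_n}W_j(t)$. Let $\tilde U_n$ be the same quantity in the fleet restarted at the first vehicle of block $n$. Each $\tilde U_n$ depends only on the data of its own block, so these variables are independent and identically distributed.

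The following hold w.o.p.:

- Each $I_n$ contains a head, by Lemma 3.
- $|U_n-\tilde U_n|\le\theta$ for every $n$, by Lemma 4.
- Within the blocks, the values $W_j(t)$ that exceed $v_{\min}$ differ pairwise by more than $2\theta$, by Lemma 2(b).

Suppose also that no vehicle of the interval is receding or floored. Then $v_j(t)$ exceeds $v_{\min}$ and is nondecreasing in $j$ along the interval. For a head $r\in I_n$ and any $j\in I_{n+1}$,
$$U_n\le W_r=v_r\le v_j\le W_j.$$
Thus $U_n\le U_{n+1}$, and the separation gives $U_n+2\theta<U_{n+1}$. It follows that $\tilde U_1<\dots<\tilde U_M$, an event of probability at most $1/M!$. ∎

**Lemma 6.** Suppose $\mathcal P(\zeta)$, and let $\nu,\varepsilon>0$. Then w.o.p. any given interval of at least $t^{1-\zeta+\alpha\nu+\varepsilon}$ vehicles contains a vehicle $j$ with
$$z_j(t)\le\big[\,t^{-\zeta-\nu+\varepsilon}+t^{-\omega+\varepsilon}-h/2\,\big]^+.\tag{13}$$

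*Proof.* Shorten the interval to the least admissible length, and let $J$ be its rear half. By $\mathcal P(\zeta)$, w.o.p. $z_{j-1}(t)\le t^{-\zeta+\varepsilon/2}$ for all $j\in J$.

A floored vehicle has $z_j(t)=0$ and satisfies (13). By Lemma 5 with $\varepsilon/2$, w.o.p. $J$ contains either a floored vehicle or at least $\frac15t^{\alpha\nu+\varepsilon/2}$ receding vehicles. Apply Lemma 2(c) with $\rho=t^{-\nu}$. Its exceptional probability is at most $\exp(-ct^{\varepsilon/2})$. Hence, w.o.p., if no vehicle of $J$ is floored, some receding $j\in J$ has
$$\eta_j\le Ct^{-\nu}\big(t^{-\zeta+\varepsilon/2}+h\big)\le t^{-\zeta-\nu+\varepsilon}+h/2.$$
By (4) and (10) with $L=t^{\varepsilon/2}$, this vehicle also satisfies $f_j(\phi(d_j(t))-1)\le t^{-\omega+\varepsilon}$. Since $z_j=\eta_j+f_j(\phi(d_j)-1)-h$, we obtain (13). ∎

### D. Main results

**Theorem 1** (Speed Relaxation). Under Assumptions 1–4, for every $\varepsilon>0$ and each $i\ge t^{\gamma+\varepsilon}$,
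$$0\le v_i(t)-v_\infty\le t^{\gamma-1+\varepsilon}\qquad\text{w.o.p.}$$

*Proof.* We must prove $\mathcal P(\zeta_*)$. Suppose $\mathcal P(\zeta)$ for some $\zeta<\zeta_*$, and set
$$\nu=\zeta_*-\zeta,\qquad\lambda=1+(1+\alpha)\nu,\qquad\zeta'=\zeta_*/\lambda,\qquad T=t^{1/\lambda}.$$
Then $T^{-\zeta_*}=t^{-\zeta'}$ and $T^{1-\zeta+\alpha\nu}=t^{1-\zeta'}$. We show that $\mathcal P(\zeta')$ holds.

Let $i\ge t^{1-\zeta'+\varepsilon}$, and let $J$ be the interval of $\lceil t^{1-\zeta'+\varepsilon/2}\rceil$ vehicles ending at $i$. Apply Lemmas 6 and 3(a) at time $T$ with $\varepsilon/2$. W.o.p., some $j\in J$ satisfies
$$z_j(T)\le2t^{-\zeta'+\varepsilon/2},\qquad x_j(T)\le|J|.$$
By (8), $y_j(T)-y_i(T)\le C|J|$. Speeds are nonincreasing and $y_i\le y_j$, so
$$(t-T)\,v_i(t)\le y_i(t)-y_i(T)\le y_j(T)-y_i(T)+(t-T)\,v_j(T).$$
Since $T\le t/2$ for large $t$, we get $z_i(t)\le z_j(T)+C|J|/t\le t^{-\zeta'+\varepsilon}$. This is $\mathcal P(\zeta')$.

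We have $\zeta'<\zeta_*$ and
$$\zeta'-\zeta=\frac{(\zeta_*-\zeta)\big(1-(1+\alpha)\zeta\big)}{\lambda}.$$
By (5), the right side is continuous and positive on $[0,\zeta_*)$. Starting from $\mathcal P(0)$, the iterates therefore increase to $\zeta_*$. Given $\varepsilon$, finitely many steps reach some $\zeta>\zeta_*-\varepsilon/2$. Applying $\mathcal P(\zeta)$ with $\varepsilon/2$ proves the theorem. ∎

We can now determine the platoon size. Let $K_N(t)$ be the number of platoons among the first $N$ vehicles, and define
$$\ell=\min\big\{t^{\gamma},\ h^{-\gamma/(1-\gamma)}\big\},\qquad\text{where}\quad\frac{\gamma}{1-\gamma}=\max\Big\{\alpha,\frac1\beta\Big\}.\tag{14}$$
The second term of the minimum is infinite when $h=0$. When $h>0$ we also allow $t=\infty$, and the heads are then the vehicles that never lock.

**Theorem 2** (Platoon Size). Under Assumptions 1–4, for all $\varepsilon,A>0$ there is a constant $C$, independent of $t\ge1$ and $v_{\min}$, such that the following hold.

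(i) Any given interval of $n\ge\ell^{1+\varepsilon}$ vehicles contains a head at time $t$, with probability at least $1-Cn^{-A}$.

(ii) Any given interval of $\lceil\ell\rceil$ vehicles with indices at least $\ell^{1+\varepsilon}$ contains at most $\ell^\varepsilon$ heads at time $t$, with probability at least $1-C\ell^{-A}$.

Consequently, the mean platoon size satisfies
$$\frac{N}{\mathbb E\,K_N(t)}=\ell^{\,1+o(1)}\qquad\text{as }\ell\to\infty,\text{ uniformly in }N\ge\ell^2.\tag{15}$$

*Proof.* By Theorem 1, Lemmas 3 and 6 hold with $\zeta=\zeta_*$. Below, $\varepsilon'>0$ is chosen sufficiently small in terms of $\varepsilon$, $\alpha$, and $\beta$.

*(i)* We may assume that $n$ is large. Define $T$ by $n=T^{\gamma(1+\varepsilon/2)}$. By Lemma 3(b), the front half of the interval contains a head at time $T$, w.o.p. in $T$. If $\ell=t^\gamma$, then $T\ge t$, and this vehicle is also a head at time $t$.

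Otherwise $\ell=h^{-\gamma/\zeta_*}$, and $n\ge\ell^{1+\varepsilon}$ gives
$$h\ge T^{-\zeta_*(1+\varepsilon/2)/(1+\varepsilon)}\ge4T^{-\zeta_*+\varepsilon'}.$$
Apply Lemma 6 at time $T$ to the rear half, with both of its parameters equal to $\varepsilon'$. The right side of (13) vanishes, so w.o.p. the rear half contains a floored vehicle $j$. Its head $H_j(T)$ lies in the interval, because the front half contains a head. This head is no faster than $j$, so it is floored. It is therefore a head at all times.

*(ii)* We may assume that $\ell$ is large. Let $J$ be the interval and put $T=\ell^{1/\gamma}$. Then $T\le t$ and $h\le T^{-\zeta_*}$, and it suffices to count heads at time $T$. By Theorem 1, w.o.p. every head $j\in J$ satisfies
$$\eta_j+f_j\big(\phi(m_j(T))-1\big)\le W_j(T)-f_*=z_j(T)+h\le2T^{-\zeta_*+\varepsilon'}.\tag{16}$$

First suppose that $\gamma=\alpha/(1+\alpha)$, so $\alpha\zeta_*=\gamma$. The $\eta_j$ are independent, and $\mathbb P(\eta_j\le x)\le Cx^\alpha$. The number of $j\in J$ with $\eta_j\le2T^{-\zeta_*+\varepsilon'}$ is thus binomial with mean at most $CT^{\alpha\varepsilon'}$. By Chernoff's bound, it is w.o.p. at most $T^{2\alpha\varepsilon'}\le\ell^\varepsilon$.

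Now suppose that $\gamma=1/(1+\beta)$, so $\beta<\infty$ and $\zeta_*=\beta\gamma$. By (4) and (16), every head $j\in J$ has $m_j(T)\ge2D$, where $D=cT^{\gamma-\varepsilon'/\beta}$. These large gaps may occur at different times, so we sample time. Put $\mu=(2+1/\beta)\varepsilon'/\gamma<1$ and $T_1=T^{1-\mu}$. By Lemma 3(a), w.o.p.
$$x_{j-1}(T_1)\le T_1^{\gamma+\varepsilon'}\le D\qquad\text{for all }j\in J.$$
Since $\dot d_j\le z_{j-1}$ and $z_{j-1}$ is nonincreasing, $d_j$ grows by at most $D$ during any period of length at most $T_1$. Every head in $J$ therefore has $d_j(s)\ge D$ at some multiple $s\in[0,T]$ of $T_1$.

There are at most $T^\mu+1$ such times. At each of them, (8) and Lemma 3(a) give
$$\sum_{j\in J}d_j(s)\le C|J|+x_{\min J-1}(T)\le CT^{\gamma+\varepsilon'}.$$
The number of heads in $J$ is thus at most $CT^{\mu+\varepsilon'+\varepsilon'/\beta}\le\ell^\varepsilon$.

Finally, let $\varepsilon<1$. Splitting the fleet into intervals of length $\lceil\ell^{1+\varepsilon}\rceil$ and using (i) gives $\mathbb EK_N\ge cN\ell^{-1-\varepsilon}$ for large $\ell$. For the other direction, count the first $\lceil\ell^{1+\varepsilon}\rceil$ vehicles as heads and apply (ii) with $A=1$ to the rest. For $N\ge\ell^2$, this gives $\mathbb EK_N\le CN\ell^{-1+\varepsilon}$. This proves (15). ∎

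Theorem 2 identifies $v_{\min}=f_*$ as a sharp threshold. If $v_{\min}\le f_*$, platoons grow without bound, as $t^{\gamma+o(1)}$. In this case the exponent in Theorem 1 is also optimal, since a better one would contradict (ii) through Lemma 3(b). If $v_{\min}>f_*$, then (i) with $t=\infty$ shows that the final platoon of each vehicle has a size with finite moments of all orders, uniformly over the vehicles.

## IV. A Highway Example

Wind-tunnel measurements behind bluff bodies show a velocity deficit that decays approximately as $d^{-2/3}$ [14]. Taking the drag reduction to be proportional to this deficit gives $\beta=2/3$.

As an example, let $\delta=10$ m, $\chi(d)=1-\frac12(d/\delta)^{-2/3}$, $d_-=80$ m, and $b=4$ m/s², with initial speeds uniform on $[25,30]$ m/s. Then $\chi(d_-)=7/8$ and $\chi'(d_-)=1/960$ m$^{-1}$. Assumption 3 holds for every $v_{\min}\in(0,25]$ m/s, because $560>30^2-25^2$ and $4>900/1680$. The threshold is $f_*=25\sqrt{7/8}\approx23.4$ m/s.

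Table I lists the exponents given by Theorem 2 for this wake and for other choices. For uniform speeds, the ballistic model [8] gives $t^{1/2}$ and never saturates.

**Table I.** Mean platoon size for uniform initial speeds, up to $o(1)$ in the exponent.

| Initial gaps | Wake | Growth for $v_{\min}\le f_*$ | Final size as $h\downarrow0$ |
|---|---|---|---|
| Equal | $\beta\ge1$ or exponential | $t^{1/2}$ | $h^{-1}$ |
| Equal | $\beta=2/3$ | $t^{3/5}$ | $h^{-3/2}$ |
| Uniform | $\beta\ge1/2$ or exponential | $t^{2/3}$ | $h^{-2}$ |

The drag constraint raises the exponent in two ways. In the second row, the instability of the far wake outruns the sorting of vehicles by speed. In the third row, the constraint converts random gaps into random free-air speeds, which changes the exponent even for an exponentially decaying wake.

The same constraint can prevent large platoons. If the initial speeds extend down to the minimum speed, then $h=v_{\min}\big(1-\sqrt{\chi(d_-)}\big)>0$ for every admissible wake. A positive fraction of the vehicles, in expectation, then never join the platoon ahead. To avoid this, the minimum speed must be at most $\sqrt{\chi(d_-)}$ times the lowest initial speed. In the example, this is a margin of about $6.5\%$.

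## V. Conclusion

We determined the size of the platoons generated by the constraint-driven law of [3] on a closed single-lane road with independent random initial states. Under Assumptions 1–4, the growth exponent is the larger of $\alpha/(1+\alpha)$ and $1/(1+\beta)$. Growth continues indefinitely exactly when $v_{\min}\le v_-\sqrt{\chi(d_-)}$. As this threshold is approached from above, the final size diverges with exponent $\max\{\alpha,1/\beta\}$.

These results are asymptotic, and they do not estimate how long a trip must be for the exponents to become visible. Directions for future research include removing the $o(1)$ terms, finding the limiting distribution of platoon sizes, and restoring entries, exits, and deadlines.

## References

[1] M. Egerstedt, J. N. Pauli, G. Notomista, and S. Hutchinson, "Robot ecology: Constraint-based control design for long duration autonomy," *Annual Reviews in Control*, vol. 46, pp. 1–7, 2018.

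[2] Z.-L. Chen and N. G. Hall, "Vehicle platooning," arXiv:2608.09864, 2026.

[3] L. E. Beaver and A. A. Malikopoulos, "Constraint-driven optimal control of multi-agent systems: A highway platooning case study," arXiv:2109.05988, 2021.

[4] A. M. I. Mahbub and A. A. Malikopoulos, "A platoon formation framework in a mixed traffic environment," *IEEE Control Systems Letters*, vol. 6, pp. 1370–1375, 2021.

[5] G. Barkai, J. Kreiss, V. S. Varma, and I.-C. Morarescu, "Transient-safe platooning via dynamic headway," arXiv:2606.16374, 2026.

[6] P. S. Trakas, C. P. Bechlioulis, and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964, 2026.

[7] L. Ghiro, R. Lo Cigno, E. Tonini, S. Fontana, and M. Segata, "Can platoons form on their own?" in *IEEE Vehicular Networking Conference*, 2024.

[8] E. Ben-Naim, P. L. Krapivsky, and S. Redner, "Kinetics of clustering in traffic flows," *Physical Review E*, vol. 50, pp. 822–829, 1994.

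[9] J. Krug, "Phase separation in disordered exclusion models," arXiv:cond-mat/9912411, 1999.

[10] O. J. O'Loan, M. R. Evans, and M. E. Cates, "Jamming transition in a homogeneous one-dimensional system: The bus route model," arXiv:cond-mat/9712243, 1997.

[11] M. Helmers, B. Niethammer, and J. J. L. Velázquez, "Mathematical analysis of a coarsening model with local interactions," arXiv:1509.04917, 2015.

[12] R. V. Kohn and F. Otto, "Upper bounds on coarsening rates," *Communications in Mathematical Physics*, vol. 229, pp. 375–395, 2002.

[13] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Communications in Mathematical Physics*, vol. 28, pp. 251–257, 1972.

[14] J. Howell, "The decay of bluff body wakes," *SAE International Journal of Passenger Cars – Mechanical Systems*, vol. 4, no. 1, pp. 207–215, 2011.
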